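# Learning States With Few Non-Clifford Gates by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grewal, Iyer, Kretschmer, and Liang proved that the output of an $n$-qubit Clifford circuit with $t$ additional single-qubit gates can be learned to trace distance $\varepsilon$ with $\mathrm{poly}(n,2^t,1/\varepsilon)$ copies and time. They gave one algorithm with two-copy measurements and another with single-copy measurements. We derive both results, with the same or slightly better bounds, from one short argument.

Its core is a dimension count: a state with $n-t$ independent Pauli stabilizers has a nontrivial stabilizer that is diagonal outside any prescribed $t+1$ qubits. A learner can therefore find an approximate stabilizer by trying $2^{t+2}$ explicit bases, use it to split off one qubit, and repeat. The proof needs no Fourier analysis, symplectic geometry, random Clifford circuits, or random walks.

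## 1 Introduction

In *quantum state tomography*, a learner receives copies of an unknown state and must write down an approximation to it. For general $n$-qubit states this takes exponentially many copies, even if the state is pure [HHJ+17]. Stabilizer states, the outputs of Clifford circuits, can be learned in polynomial time [AG08, Mon17]. Grewal, Iyer, Kretschmer, and Liang [GIKL25] showed that each non-Clifford gate multiplies the cost by at most a constant.

**Theorem 1.1** ([GIKL25]; informal version of Corollaries 5.3 and 6.2). *Let $|\psi\rangle$ be prepared from $|0^n\rangle$ by Clifford gates and at most $t$ other single-qubit gates. Given $t$, one can learn $|\psi\rangle$ to trace distance $\varepsilon$, with high probability, in $\mathrm{poly}(n,2^t,1/\varepsilon)$ time and copies. Single-copy measurements suffice.*

This paper gives a simpler proof of the theorem in its full quantitative form.

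### 1.1 Our Contributions

As in [GIKL25], we assume only that the state has at least $n-t$ independent Pauli stabilizers. This covers circuits with $t/2$ non-Clifford gates (Fact 2.3). The state may be mixed.

Let $\delta$ be the failure probability, and let $N$ and $M$ be the copies and time used by ordinary tomography on $t$ qubits (Definition 4.1). The formal versions of Theorem 1.1 are Corollaries 7.2 and 9.7 of [GIKL25]. The numbers of copies compare as follows.

| Measurements | [GIKL25] | This paper |
|---|---|---|
| Two-copy | $\frac{64n+32\log(2/\delta)}{\varepsilon^2}+\frac43N+\frac{224}{9}\log\frac6\delta$ | $\frac{49n+32\log(2/\delta)}{\varepsilon^2}+\frac43N+7\log\frac6\delta$ |
| Single-copy | $O\left(\frac{2^tn(n+\log(1/\delta))^2}{\varepsilon^2}+N\right)$ | $O\left(\frac{2^tn^2(n+\log(1/\delta))}{\varepsilon^2}+N\right)$ |

In all four cases the running time is $M$ plus $O(n^2)$ per copy. Beyond the $t$-qubit tomography subroutine, our proof uses only elementary linear algebra, the union bound, and Hoeffding's inequality.

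Two points of scope should be noted. First, the informal Theorem 1.1 of [GIKL25] lists $\mathrm{poly}(n,1/\varepsilon)$ copies, whereas their abstract and formal corollaries include the dependence on $2^t$. We prove the formal statements. The two readings agree for $t=O(\log n)$, and the dependence on $t$ cannot be dropped in general, because every pure state arises once $t$ is large enough.

Second, our single-copy algorithm chooses its bases adaptively, while theirs is non-adaptive until the final reduction. Theorem 1.1 does not require this feature, but Appendix A recovers it at their cost.

### 1.2 Main Ideas

**A stabilizer in every window.** Write a Pauli as $X^aZ^b$ and fix a *window* of $t+1$ qubits. Requiring $a$ to vanish outside the window imposes $n-t-1$ linear equations. The stabilizers form a space of dimension at least $n-t$, so some nontrivial stabilizer satisfies them all.

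**Guess the $X$-part and solve for the $Z$-part.** Only $2^{t+1}$ candidates for $a$ remain. For each one, two explicit bases diagonalize all Paulis with that $X$-part. In the right basis, the stabilizer appears as a parity of the measured bits that never changes. Gaussian elimination finds such parities.

**Peel and repeat.** The Pauli we find may be only nearly deterministic. We map it to $Z$ on one qubit and set that qubit aside. Its expectation is nonzero, so it commutes *exactly* with every true stabilizer. This lets the same dimension count run again on the remaining qubits. After $n-t$ rounds, all but $t$ qubits are nearly fixed, and ordinary tomography finishes the task.

**Two copies.** Bell measurements test every Pauli at once. The same loop then runs on a single batch of data, with no guessing.

### 1.3 Related Work

**The original proofs.** The argument in [GIKL25] rests on a symplectic Fourier duality, an uncertainty relation, a lemma on the mass of a sampled span, and Clifford synthesis for isotropic subspaces. Its single-copy half also analyzes how random Lagrangian subspaces meet the stabilizer group. Our proof uses none of these. We do keep its final step (collision probability, majority vote, and postselection), which we reprove in Section 4.

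Related two-copy algorithms were found independently in [LOH24, HG24], and [HEC25] treats stabilizer group learning as a hidden subgroup problem. Chia, Lai, and Lin [CLL24] independently gave a single-copy algorithm, also based on random Clifford bases. Cho and Kim [CK26] study shallow single-copy measurements, including on mixed states.

**The closest work.** The simplest earlier single-copy argument that we know is due to Bittel, Eisert, Gong, Mele, and Schatzki [BEG+26]. They run a random walk on Clifford circuits. Their analysis shows that diagonal stabilizers are never lost, bounds the probability of gaining one, and bounds the time until all stabilizers are diagonal. A separate stage then learns an affine subspace carrying most of the state.

Here one deterministic dimension count replaces the analysis of the walk, and no support-learning stage is needed. The same count also yields the two-copy bound, in which the costs in $n$ and $2^t$ add rather than multiply. Their algorithm remains the more efficient single-copy learner. At constant accuracy it uses $O(2^tn)$ copies, whereas our bound, like that of [GIKL25, Corollary 9.7], is $O(2^tn^3)$.

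**Borrowed ingredients.** Looking for constant parities goes back to Aaronson and Gottesman [AG08] and, for Bell samples, to Montanaro [Mon17]. Our single-copy test is the computational difference sampling of [GIKL25]. Its analysis by a union bound over Paulis appears in [CLL24], as does the observation that a Pauli anticommuting with a stabilizer is unbiased. The noise-tolerant learners of [TS26, Zab26] grow a group one Pauli at a time while keeping it commuting with the true stabilizers. The circuits of Lemma 3.2 are standard, and those in part (i) are the update circuits of [BEG+26].

Our loop resembles the sequential disentangling of matrix product states [CPF+10], although here the reduced state on the window may be maximally mixed. As linear algebra, Lemma 3.1 is just row reduction of a check matrix [Got97]. To our knowledge, its use for learning these states is new.

## 2 Preliminaries

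Throughout, $n\ge1$, $0\le t\le n$, and $\varepsilon,\delta\in(0,1)$. Logarithms are natural, and states are density matrices. The trace distance between pure states is $\sqrt{1-|\langle\psi|\phi\rangle|^2}$, and partial traces do not increase trace distance.

**Fact 2.1** (Hoeffding's inequality). *If $W$ is a sum of $r$ independent $\{0,1\}$-valued random variables and $\lambda>0$, then $\Pr[W\le \mathbf{E}W-\sqrt{r\lambda/2}\,]\le e^{-\lambda}$.*

### 2.1 Paulis and Stabilizer Dimension

A *Pauli* is an element of $\{I,X,Y,Z\}^{\otimes n}$. Up to phase, it equals $X^aZ^b$ for a unique $(a,b)\in\mathbb F_2^n\times\mathbb F_2^n$. We identify the Pauli with this vector, so that multiplication up to phase becomes addition. We call $a$ the *$X$-part*. The Pauli is *diagonal* if $a=0$, and *trivial on qubit $j$* if $a_j=b_j=0$.

A *Clifford circuit* $C$ consists of Hadamard, phase, and CNOT gates. We write $C(P)$ for the Pauli equal to $\pm CPC^\dagger$. The map $P\mapsto C(P)$ is a linear bijection, computable in constant time per gate.

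**Definition 2.2** (Stabilizer dimension). A Pauli $P$ is a *stabilizer* of $\rho$ if $P\rho=\pm\rho$. The stabilizers form a subspace $\mathrm{Weyl}(\rho)$, whose dimension is the *stabilizer dimension* of $\rho$.

Since $\mathrm{Weyl}(C\rho C^\dagger)=C(\mathrm{Weyl}(\rho))$, Clifford circuits preserve stabilizer dimension.

**Fact 2.3** ([GIKL24]). *The state in Theorem 1.1 has stabilizer dimension at least $n-2t$.*

*Proof.* The state $|0^n\rangle$ has stabilizer dimension $n$. A gate on qubit $j$ preserves every stabilizer with $a_j=b_j=0$, so it lowers the dimension by at most two. ∎

### 2.2 Testing Paulis

For a state $\sigma$ and a Pauli $P$, define
$$d_\sigma(P):=\frac{1-\mathrm{tr}(P\sigma)^2}{2}\in\left[0,\tfrac12\right].$$
This is the probability that measuring $P\otimes P$ on $\sigma\otimes\sigma$ gives $-1$. Equivalently, it is the probability that two independent measurements of $P$ disagree.

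To *test* $P$, we measure $P\otimes P$ on $m$ fresh pairs of copies. We say that $P$ *passes* if all $m$ outcomes are equal. There are two ways to test many Paulis on the same $2m$ copies.

- **The Bell test** covers all $4^n$ Paulis. On each pair, measure the commuting observables $X_j\otimes X_j$ and $Z_j\otimes Z_j$ for all $j$, obtaining $(-1)^{u_j}$ and $(-1)^{v_j}$. For $P=(a,b)$, the outcome of $P\otimes P$ is $(-1)^{a\cdot u+b\cdot v}$ times a sign depending only on $P$.
- **The single-copy test** for a Clifford circuit $D$ covers the $2^n$ Paulis that $D$ makes diagonal. Apply $D$ to each copy and measure in the computational basis. If a pair yields $x$ and $y$, and $D(P)=Z^b$, then the outcome of $P\otimes P$ is $(-1)^{b\cdot(x+y)}$.

In both cases, passing amounts to $m-1$ homogeneous linear equations, so the passing Paulis form a subspace. We will always have $m\ge n$, and $D$ will have $O(n^2)$ gates. Gaussian elimination then finds a basis of this subspace in $O(mn^2)$ time.

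**Lemma 2.4.** *A stabilizer passes every test that covers it. Suppose an algorithm runs at most $R$ tests, possibly chosen adaptively, each covering at most $Q$ Paulis. Let $\eta>0$ and*
$$m=1+\left\lceil \eta^{-1}\log(2RQ/\delta)\right\rceil .$$
*With probability at least $1-\delta/2$, whenever a Pauli $P$ passes a test on a state $\sigma$, we have $d_\sigma(P)\le\eta$.*

*Proof.* A stabilizer always gives the outcome $+1$. Now fix a test, condition on everything before it, and suppose $d_\sigma(P)>\eta$. Both outcomes of $P\otimes P$ have probability at most $1-\eta$. So $P$ passes with probability at most $(1-\eta)^{m-1}\le\delta/(2RQ)$. Take a union bound. ∎

## 3 Peeling Off One Qubit at a Time

The following dimension count drives both algorithms.

**Lemma 3.1** (Window lemma). *Let $\sigma$ have stabilizer dimension at least $n-t$, and let $1\le k\le n-t$. Suppose that $\mathrm{tr}(Z_j\sigma)\ne0$ for all $j<k$. Then $\sigma$ has a stabilizer $P\neq I$ that is trivial on qubits $1,\dots,k-1$ and whose $X$-part is supported in $\{k,\dots,k+t\}$.*

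*Proof.* Every stabilizer $P=(a,b)$ has $a_j=0$ for $j<k$. Otherwise $P$ would anticommute with $Z_j$, giving $\mathrm{tr}(Z_j\sigma)=\mathrm{tr}(Z_jP\sigma P)=-\mathrm{tr}(Z_j\sigma)$. It remains to require
$$b_j=0\quad(j<k),\qquad a_j=0\quad(j>k+t).$$
These are $(k-1)+(n-k-t)=n-t-1$ homogeneous linear equations on a space of dimension at least $n-t$. Hence they have a nonzero solution. ∎

We also need two elementary circuit constructions.

**Lemma 3.2.** *The following Clifford circuits have $O(n)$ gates and can be written down in $O(n)$ time.*

*(i) For each $a\in\mathbb F_2^n$, two circuits acting on the support of $a$, such that every Pauli with $X$-part $a$ is made diagonal by one of them.*

*(ii) For each Pauli $P\ne I$ that is trivial on qubits $1,\dots,k-1$, a circuit on qubits $k,\dots,n$ that maps $P$ to $Z_k$.*

*Proof.* (i) If $a=0$, do nothing. Otherwise pick $j$ with $a_j=1$, and apply a CNOT from $j$ to every other qubit in the support of $a$. The $j$th factor of the Pauli is now $X$ or $Y$, and all other factors are diagonal. The first circuit ends with a Hadamard on qubit $j$, which handles $X$. The second ends with a phase gate and then a Hadamard, which handles $Y$.

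(ii) By (i), we may assume that $P=Z^b$ with $b\ne0$. A CNOT from $i$ to $j$ adds $b_j$ to $b_i$. At most one such gate makes $b_k=1$, and at most $n-1$ more clear the other entries. ∎

Both of our learners run the loop below. They differ only in how they carry out Step 2(a).

> **Algorithm 1: Peeling**
>
> **Input:** Copies of $\rho$ and a parameter $\eta<1/2$.
> **Promise:** $\rho$ has stabilizer dimension at least $n-t$.
> **Output:** A Clifford circuit $C$ with $O(n^2)$ gates.
>
> 1. Let $C$ be the empty circuit. Throughout, $\sigma$ denotes $C\rho C^\dagger$.
> 2. For $k=1,\dots,n-t$:
>    - (a) Find a Pauli $P\ne I$ that is trivial on qubits $1,\dots,k-1$ and has $d_\sigma(P)\le\eta$.
>    - (b) Append to $C$ the circuit of Lemma 3.2(ii), which maps $P$ to $Z_k$.
> 3. Return $C$.

**Proposition 3.3.** *After round $j$ of Algorithm 1, and at all later times, $d_\sigma(Z_j)\le\eta$. In particular, the hypotheses of Lemma 3.1 hold at the start of every round $k$.*

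*Proof.* Round $j$ makes $d_\sigma(Z_j)\le\eta$, and no later gate touches qubit $j$. Since $\eta<1/2$, this implies $\mathrm{tr}(Z_j\sigma)\ne0$. Finally, $\sigma$ has the same stabilizer dimension as $\rho$. ∎

## 4 Tomography Reduces to Compression

Before implementing Step 2(a), we state what we need from the circuit $C$. This reduction follows [GIKL25].

**Definition 4.1** (Cost of ordinary tomography). Fix a single-copy algorithm that learns a $t$-qubit state to trace distance $\varepsilon/2$ with failure probability at most $\delta/6$. Let $N$ and $M$ be its copy and time complexities. If our input is promised to be pure, the algorithm need only handle pure states.

For example, estimating all $4^t$ Pauli expectations gives $N,M\le\mathrm{poly}(2^t,1/\varepsilon,\log(1/\delta))$. See [FBK21] for a faster choice.

**Definition 4.2** (Compression). A Clifford circuit $C$ with $O(n^2)$ gates *compresses* $\rho$ if
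$$\Pr[x\ne y]\le\varepsilon^2/8,$$
where $x$ and $y$ are the results of measuring the first $n-t$ qubits of two copies of $C\rho C^\dagger$ in the computational basis.

> **Algorithm 2: Tomography from compression**
>
> **Input:** Copies of $\rho$, a circuit $C$, and $\varepsilon,\delta$.
> **Promise:** $C$ compresses $\rho$.
> **Output:** A description of a state $\hat\rho$.
>
> 1. Set $\lambda=\log(6/\delta)$.
> 2. Measure the first $n-t$ qubits of $\lceil4\lambda\rceil$ copies of $C\rho C^\dagger$. Let $\hat x$ be the bitwise majority.
> 3. Measure the first $n-t$ qubits of $\lceil\frac43(N+\lambda)\rceil$ more copies. The first $N$ times that the result is $\hat x$, pass the other $t$ qubits to the tomography algorithm. Let $\hat\tau$ be its output.
> 4. Return $(C,\hat x,\hat\tau)$, which describes $\hat\rho=C^\dagger(|\hat x\rangle\langle\hat x|\otimes\hat\tau)C$.

**Theorem 4.3.** *With probability at least $1-\delta/2$, Algorithm 2 returns a state within trace distance $\varepsilon$ of $\rho$. It measures at most $\frac43N+7\log(6/\delta)$ copies, one at a time, and runs in time $O(n^2(N+\log(6/\delta)))+M$.*

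*Proof.* Let $p$ be the distribution of the measured string, and let $x^*$ be its most likely value. Then
$$p(x^*)\ge\sum_xp(x)^2\ge1-\varepsilon^2/8\ge7/8.$$
Let $|x^*\rangle\langle x^*|\otimes\tau$ be the state after observing $x^*$. If $\rho$ is pure, this state is also pure, and its trace distance from $C\rho C^\dagger$ is $\sqrt{1-p(x^*)}\le\varepsilon/2$. For mixed $\rho$, the same upper bound follows by passing to a purification.

By Fact 2.1, except with probability $\delta/6$, the number of times $x^*$ appears in $r$ measurements exceeds
$$\tfrac78r-\sqrt{r\lambda/2}\ \ge\ \tfrac34r-\lambda,$$
where we used the AM–GM inequality. The right side is at least $r/2$ in Step 2, so $\hat x=x^*$. It is at least $N$ in Step 3, so the tomography algorithm receives $N$ copies of $\tau$.

Except with a further probability $\delta/6$, the estimate $\hat\tau$ is within $\varepsilon/2$ of $\tau$. The triangle inequality then gives error at most $\varepsilon$, and the three failure probabilities sum to $\delta/2$.

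The number of copies is at most $\frac43N+\frac{16}3\lambda+2\le\frac43N+7\lambda$. Applying $C$ takes $O(n^2)$ time per copy. ∎

## 5 Compression Using Bell Measurements

Algorithm 1 becomes purely classical once we know a subspace that contains all the stabilizers and consists of nearly deterministic Paulis.

**Lemma 5.1.** *Let $\rho$ have stabilizer dimension at least $n-t$. Suppose we are given a basis of a subspace $K\supseteq\mathrm{Weyl}(\rho)$ with $d_\rho(P)\le\varepsilon^2/16$ for all $P\in K$. Then a circuit that compresses $\rho$ can be computed in $O(n^3)$ time.*

*Proof.* Run Algorithm 1 with $\eta=\varepsilon^2/16$. At all times, $C(K)$ contains $\mathrm{Weyl}(\sigma)$, and $d_\sigma\le\eta$ on $C(K)$. In Step 2(a), take any nonzero element of
$$K_k:=\{P\in C(K): P\text{ is trivial on qubits }1,\dots,k-1\}.$$
One exists by Proposition 3.3 and Lemma 3.1.

Round $k$ puts $Z_k$ in $C(K)$, and later gates fix $Z_k$. So at the end, the subspace $C(K)$ contains every $Z^b$ supported on the first $n-t$ qubits. Let $x,y$ be as in Definition 4.2. If $x\ne y$, then exactly half of all $b\in\mathbb F_2^{n-t}$ satisfy $b\cdot x\ne b\cdot y$. Hence
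$$\Pr[x\ne y]=2\,\mathbf E_b\Pr[b\cdot x\ne b\cdot y]=2\,\mathbf E_b\,d_\sigma(Z^b)\le\varepsilon^2/8.$$

For the running time, maintain a basis of $K_k$. To pass to $K_{k+1}$, apply the $O(n)$ new gates to the at most $2n$ basis vectors, and then impose the two equations $a_k=b_k=0$. This takes $O(n^2)$ time per round. ∎

**Theorem 5.2.** *Let $\rho$ have stabilizer dimension at least $n-t$. Bell measurements on at most $(49n+32\log(2/\delta))/\varepsilon^2$ copies yield a circuit that compresses $\rho$, with probability at least $1-\delta/2$. The running time is $O(n^2(n+\log(1/\delta))/\varepsilon^2)$.*

*Proof.* Run one Bell test on $\rho$, with $m$ given by Lemma 2.4 for $R=1$, $Q=4^n$, and $\eta=\varepsilon^2/16$. With probability at least $1-\delta/2$, the passing subspace $K$ satisfies the hypotheses of Lemma 5.1. The number of copies is
$$2m\le4+\frac{32(n\log4+\log(2/\delta))}{\varepsilon^2}\le\frac{49n+32\log(2/\delta)}{\varepsilon^2},$$
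and the time is $O(mn^2+n^3)$. ∎

Theorems 4.3 and 5.2 together give the two-copy form of the main theorem.

**Corollary 5.3.** *A state of stabilizer dimension at least $n-t$ can be learned to trace distance $\varepsilon$, with probability at least $1-\delta$, by measuring at most two copies at a time. The algorithm uses at most*
$$\frac{49n+32\log(2/\delta)}{\varepsilon^2}+\frac43N+7\log(6/\delta)$$
*copies, and its running time is*
$$O\left(\frac{n^3+n^2\log(1/\delta)}{\varepsilon^2}+n^2N\right)+M.$$

## 6 Compression Using Single-Copy Measurements

A single-copy test covers only $2^n$ Paulis, but Lemma 3.1 tells us which tests to run.

> **Algorithm 3: Step 2(a) with single-copy measurements**
>
> **Input:** Copies of $\sigma=C\rho C^\dagger$ and the round number $k$.
> **Promise:** The hypotheses of Lemma 3.1 hold.
> **Output:** A passing Pauli $P\ne I$ that is trivial on qubits $1,\dots,k-1$.
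>
> 1. For each $a$ supported in $\{k,\dots,k+t\}$, run the single-copy test on $\sigma$ for both circuits of Lemma 3.2(i).
> 2. By Gaussian elimination, search each passing subspace for a Pauli $P\ne I$ that is trivial on qubits $1,\dots,k-1$.
> 3. Return the first one found, or abort if there is none.

**Theorem 6.1.** *Let $\rho$ have stabilizer dimension at least $n-t$. Single-copy measurements on $O(2^tn^2(n+\log(1/\delta))/\varepsilon^2)$ copies yield a circuit that compresses $\rho$, with probability at least $1-\delta/2$. The running time is $O(n^2)$ per copy.*

*Proof.* Run Algorithm 1 with $\eta=\varepsilon^2/(8n)$, using Algorithm 3 for Step 2(a). There are at most $R=2^{t+2}n$ tests, each covering $Q=2^n$ Paulis. Choose $m$ as in Lemma 2.4, so that $m=O(n(n+\log(1/\delta))/\varepsilon^2)$. With probability at least $1-\delta/2$, every passing Pauli has $d_\sigma\le\eta$. Assume this event occurs.

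Suppose the first $k-1$ rounds have succeeded. By Proposition 3.3, $\sigma$ has a stabilizer of the form given in Lemma 3.1. One of the tests in round $k$ covers this stabilizer, and it passes. So Algorithm 3 returns some passing Pauli, which meets the requirements of Step 2(a). By induction, every round succeeds.

For the final circuit, Proposition 3.3 and a union bound give
$$\Pr[x\ne y]\le\sum_{j=1}^{n-t}\Pr[x_j\ne y_j]=\sum_{j=1}^{n-t}d_\sigma(Z_j)\le\varepsilon^2/8.$$

Each of the at most $R$ tests uses $2m$ copies and $O(mn^2)$ time, including the applications of $C$ and the Gaussian elimination. ∎

Theorems 4.3 and 6.1 together give the single-copy form of the main theorem.

**Corollary 6.2.** *A state of stabilizer dimension at least $n-t$ can be learned to trace distance $\varepsilon$, with probability at least $1-\delta$, by single-copy measurements. The algorithm uses*
$$O\left(\frac{2^tn^2(n+\log(1/\delta))}{\varepsilon^2}+N\right)$$
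*copies, and its running time is*
$$O\left(\frac{2^tn^4(n+\log(1/\delta))}{\varepsilon^2}+n^2N\right)+M.$$

By Fact 2.3, Theorem 1.1 follows by applying these corollaries with $\min(2t,n)$ in place of $t$.

## 7 Open Problems

Our single-copy algorithm loses two factors of $n$ against [BEG+26]. One comes from solving for a whole $Z$-part in each test, and the other from dividing the error among the rounds.

**Question 7.1.** *Can an equally simple deterministic search over windows use only $O(2^tn)$ copies at constant accuracy?*

## References

[AG08] S. Aaronson and D. Gottesman. Identifying stabilizer states. Talk, PIRSA:08080052, 2008.

[BEG+26] L. Bittel, J. Eisert, W. Gong, A. A. Mele, and L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.

[CK26] G. Cho and D. Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099, 2026.

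[CLL24] N.-H. Chia, C.-Y. Lai, and H.-H. Lin. Efficient learning of $t$-doped stabilizer states with single-copy measurements. *Quantum* 8:1250, 2024.

[CPF+10] M. Cramer, M. B. Plenio, S. T. Flammia, et al. Efficient quantum state tomography. *Nature Communications* 1:149, 2010.

[FBK21] D. Stilck França, F. G. S. L. Brandão, and R. Kueng. Fast and robust quantum state tomography from few basis measurements. *TQC*, 2021.

[GIKL24] S. Grewal, V. Iyer, W. Kretschmer, and D. Liang. Improved stabilizer estimation via Bell difference sampling. *STOC*, 2024. arXiv:2304.13915.

[GIKL25] S. Grewal, V. Iyer, W. Kretschmer, and D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates. *Quantum* 9:1907, 2025. arXiv:2305.13409.

[Got97] D. Gottesman. *Stabilizer Codes and Quantum Error Correction*. PhD thesis, Caltech, 1997.

[HEC25] M. Hinsche, J. Eisert, and J. Carrasco. The abelian state hidden subgroup problem: Learning stabilizer groups and beyond. arXiv:2505.15770, 2025.

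[HG24] D. Hangleiter and M. J. Gullans. Bell sampling from quantum circuits. *Physical Review Letters* 133:020601, 2024.

[HHJ+17] J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. *IEEE Transactions on Information Theory* 63(9), 2017.

[LOH24] L. Leone, S. F. E. Oliviero, and A. Hamma. Learning $t$-doped stabilizer states. *Quantum* 8:1361, 2024.

[Mon17] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

[TS26] L. Tang and T. Steckmann. Learning noise-robust stabilizer structure via Bell sampling. arXiv:2610.03307, 2026.

[Zab26] A. L. Zabokritskiy (Yohananov). Stabilizer learning under global depolarizing noise with polynomial copies and $2^t$ time. arXiv:2611.03324, 2026.

## Appendix A: Compression Without Adaptivity

The proof of the main theorem is complete without this appendix. Here we show that Lemma 5.1 also gives a non-adaptive single-copy compression stage, within the bounds of [GIKL25, Corollary 9.7]. For this purpose we return to random bases, as in [AG08, GIKL25, CLL24].

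**Theorem A.1.** *Let $\rho$ have stabilizer dimension at least $n-t$. Non-adaptive single-copy measurements on $O(2^tn(n+\log(1/\delta))^2/\varepsilon^2)$ copies yield a circuit that compresses $\rho$, with probability at least $1-\delta/2$. The running time is $O(n^2)$ per copy.*

*Proof.* For a symmetric matrix $B\in\mathbb F_2^{n\times n}$, let $L_B=\{(a,Ba):a\in\mathbb F_2^n\}$. The controlled-$Z$ and phase gates specified by $B$ map $(a,b)$ to $(a,b+Ba)$. Following them with Hadamards on all qubits makes $L_B$ diagonal, so one single-copy test covers $L_B$.

Test the diagonal Paulis, and test $L_B$ for $r=\lceil2^{t+2}(2n+\log(4/\delta))\rceil$ independent, uniformly random symmetric matrices $B$. Choose $m$ from Lemma 2.4 with $R=r+1$, $Q=2^n$, $\eta=\varepsilon^2/(32n)$, and $\delta/2$ in place of $\delta$. Let $K$ be the span of all passing Paulis. This takes $2mR$ copies and $O(mRn^2)$ time, as claimed. We check that each hypothesis of Lemma 5.1 fails with probability at most $\delta/4$.

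*Every element of $K$ is nearly deterministic.* Suppose $P''$ equals $PP'$ up to phase. The observables $P\otimes P$ and $P'\otimes P'$ commute, and their product is $\pm P''\otimes P''$. So one outcome of $P''\otimes P''$ has probability at least $1-d_\rho(P)-d_\rho(P')$. Its more likely outcome has probability $1-d_\rho(P'')$, and therefore
$$d_\rho(P'')\le d_\rho(P)+d_\rho(P').$$
Each element of $K$ is a product of at most $2n$ passing Paulis. By Lemma 2.4, $d_\rho\le2n\eta=\varepsilon^2/16$ on $K$, except with probability $\delta/4$.

*The space $K$ contains $G:=\mathrm{Weyl}(\rho)$.* If it does not, then all tested stabilizers lie in some hyperplane $T$ of $G$. In particular, $T$ contains every diagonal stabilizer. Fix a hyperplane $T$ with this last property, and let $W=|L_B\cap(G\setminus T)|$.

Every element of $G\setminus T$ has a nonzero $X$-part, and the distribution of $B$ is invariant under $B\mapsto A^{\mathsf T}BA$ for invertible $A$. After such a change of basis, the condition $Ba=b$ prescribes one column of $B$, which has $n$ free entries. Two such conditions with $a\ne a'$ prescribe two columns, which have $2n-1$ free entries. Distinct elements with $a=a'$ cannot both lie in $L_B$. Hence
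$$\mu:=\mathbf EW=\frac{|G|}{2^{n+1}}\ge2^{-t-1},\qquad \mathbf E[W^2]\le\mu+2\mu^2.$$
By Cauchy–Schwarz, $\Pr[W>0]\ge\mu^2/\mathbf E[W^2]\ge1/(2+1/\mu)\ge2^{-t-2}$. There are fewer than $4^n$ hyperplanes of $G$, so
$$\Pr[K\not\supseteq G]\le4^n(1-2^{-t-2})^r\le\delta/4.$$

Lemma 5.1 now produces the required circuit. ∎
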